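# Concentration of Vector Summary Pseudo Posteriors from a Single Norm Estimate

Claude

*Autonomous unpublished manuscript*

## Abstract

A Vector Summary Pseudo Posterior (VSPP) weights $N$ prior draws at temperature $h$, scoring each draw with a simulated batch of size $M$. The main theorem about this measure says that it concentrates on the minimizers of the population loss when $N\to\infty$ and then $M\to\infty$, provided $h\downarrow0$ and $Mh^2\to\infty$. The theorem assumes independent sampling, a compact parameter space, a continuous mismatch map, prior mass near the minimizers, and a uniform exponential bound on small deviations of the batch summaries. We give a short proof of the full theorem, including misspecified and set-identified models. We write the pseudo posterior mass as a power of a ratio of $L^q$ norms, with $q=h^{-2}$, and one inequality removes the simulation noise from both norms. Under the same assumptions, the argument also gives the exact exponent of concentration and allows $N$ and $M$ to diverge at arbitrary relative rates. A misspecified Gaussian example shows that the condition $Mh^2\to\infty$ cannot be weakened over this class of models.

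## 1 Introduction

When a simulator has no tractable likelihood, one can draw parameters from a prior and weight them by how well their simulated output reproduces chosen summaries. The weights are then random even at a fixed parameter. Lowering the temperature favors good parameters, but it also rewards poor parameters that happen to produce a lucky batch. A concentration proof has to show that the first effect prevails.

Farahi, Rose, and Torrey (2026) studied such a scheme for a single residual mean. The paper introducing Vector Summary Pseudo Posteriors, cited here as [VSPP], allows a vector of summaries and a target that the simulator may be unable to match. Its Theorem 1 establishes concentration on the best matching set. The proof fixes several levels of the loss and tunes a noise tolerance to their spacing. It then bounds the expected weight from above on one region and from below on another, and controls the quotient of the two bounds.

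We replace these steps with one estimate. The weight of a draw with batch loss $\ell_M$ is the $q$th power of $e^{-\ell_M/2}$, where $q=h^{-2}$, so its average is the $q$th power of an $L^q$ norm. In that norm, the indicator of an event of probability $e^{-cM}$ has size $e^{-cMh^2}$. Lucky batches are therefore negligible when $Mh^2\to\infty$, and the triangle inequality removes them from the numerator and denominator together. This observation leads to three contributions:

1. **A simpler proof.** We prove Theorem 1 of [VSPP] under its original hypotheses. The only probabilistic tools are the law of large numbers and the inequalities of Markov and Minkowski.

2. **Joint limit and exact exponent.** Under the same hypotheses, replacing expectations by sample averages removes the order of the limits and identifies the exponential rate of concentration (Proposition 2).

3. **Sharpness of the temperature condition.** For every schedule $h_M\downarrow0$ with $Mh_M^2\not\to\infty$, some misspecified model satisfies the remaining hypotheses and violates the conclusion (Proposition 3).

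The proof of Theorem 1 is complete in Appendix A.1 and uses neither proposition.

## 2 Related work

**Pseudo posteriors from simulated batches.** The construction, assumptions, and statement of Theorem 1 belong to [VSPP], whose Appendix A.1 contains the only earlier proof known to us. We keep its first step, the law of large numbers for self-normalized weights, and replace its second. Farahi, Rose, and Torrey (2026) treat the scalar case under correct specification, using a Gaussian approximation to the batch mean. Farahi, Zhou, and Vashistha (2026) prove a related result for a kernel discrepancy through uniform control of the empirical loss.

**Posterior concentration and Laplace's method.** Bounding the numerator and denominator of a posterior separately is the pattern of Schwartz (1965), developed for generalized posteriors by Miller (2021). Reading the two integrals as $L^q$ norms that converge to essential suprema is also classical, and we associate this device with Berk (1966). See Bunke and Milhaud (1998) for later work on concentration on pseudo-true sets, and Hwang (1980) for low-temperature limits with a deterministic loss. Our contribution is to take the norm jointly over the parameter and its batch, where the hypotheses of [VSPP] make the noise vanish directly. This estimate is an elementary counterpart of exponential equivalence in large deviations (Dembo and Zeitouni, 1998, Chapter 4), although we use no result from that theory.

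**Misspecification and estimated losses.** Frazier, Robert, and Rousseau (2020) prove concentration for misspecified accept/reject approximate Bayesian computation. They also show that parameter-dependent simulation variance can move the limit when the tolerance is too small. Proposition 3 adapts that mechanism to VSPP weights. Frazier et al. (2024) study how the number of simulations affects Gibbs measures with estimated losses.

## 3 Methodology

We recall the construction of [VSPP] and then rewrite its weights.

**Residual summaries.** Fix a reference relation $f_{\rm ref}$, a summary map $g$ with values in $\mathbb R^K$, a target $t\in\mathbb R^K$, and a positive definite matrix $\Lambda$. Put $\|v\|_\Lambda=(v^\top\Lambda v)^{1/2}$. A simulator output $(X(\theta),Y(\theta))$ has residual $R(\theta)=Y(\theta)-f_{\rm ref}\{X(\theta)\}$. A batch of $M$ independent residuals has summary and loss

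$$
\hat s_M(\theta)=\frac1M\sum_{m=1}^M g\{R_m(\theta)\},
\qquad
\ell_M(\theta)=\|\hat s_M(\theta)-t\|_\Lambda^2 .
$$

**VSPP update.** Sample $\theta_1,\dots,\theta_N$ from a prior $\pi$ on $\Theta$, and simulate one batch for each. At temperature $h>0$, the pseudo posterior mass of a Borel set $A$ is

$$
\Pi_{N,M,h}(A)=
\frac{\sum_{j=1}^N \mathbf 1_A(\theta_j)\exp\{-\ell_M(\theta_j)/(2h^2)\}}
{\sum_{j=1}^N \exp\{-\ell_M(\theta_j)/(2h^2)\}} .
\tag{1}
$$

**Weights as powers.** For one draw $\theta\sim\pi$ and its batch, let

$$
F_M=e^{-\ell_M(\theta)/2},\qquad q=h^{-2}.
$$

The unnormalized weight of this draw is $F_M^q$. We write $\|Z\|_q=(\mathbb E|Z|^q)^{1/q}$, where the expectation covers both the parameter and the batch, and $\|Z\|_\infty$ for the essential supremum of $|Z|$. Inside a norm, $\mathbf 1_A$ stands for $\mathbf 1_A(\theta)$.

## 4 Theoretical guarantees

We first give the hypotheses, then the concentration theorem and two complements. The proofs follow in Appendix A.

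### 4.1 Population target and assumptions

The population summary is $\bar s(\theta)=\mathbb E[g\{R(\theta)\}\mid\theta]$. The corresponding mismatch, loss, and best matching set are

$$
d(\theta)=\bar s(\theta)-t,\qquad
\ell(\theta)=\|d(\theta)\|_\Lambda^2,\qquad
\Theta^\dagger=\operatorname*{arg\,min}_{\theta\in\Theta}\ell(\theta).
$$

The minimum of $\ell$ may be positive, and $\Theta^\dagger$ may contain many points. Both assumptions below are those of [VSPP].

**Assumption A (Population target).** The map $d$ is continuous on the compact set $\Theta$, and $\Lambda$ is positive definite. The prior has a continuous density that is positive throughout some neighborhood of $\Theta^\dagger$.

As in [VSPP, Appendix A.1], positivity of the prior is understood to give positive mass to every open neighborhood of $\Theta^\dagger$. This is automatic when the dominating measure charges every nonempty open subset of $\Theta$. The convention loses no valid case: a neighborhood of prior mass zero almost surely receives no draws, so concentration on it is impossible.

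**Assumption B (Batch concentration).** For some $c,C,u_0>0$,

$$
\mathbb P\{\|\hat s_M(\theta)-\bar s(\theta)\|_\Lambda>u\mid\theta\}\le Ce^{-cMu^2}
\qquad(\theta\in\Theta,\ M\ge1,\ 0<u\le u_0).
$$

### 4.2 Main results

**Theorem 1 (Concentration on the best matching set; [VSPP, Theorem 1]).** *Under Assumptions A and B, let the parameters be i.i.d. from $\pi$, with batches that are independent given the parameters. Take $h_M\downarrow0$ such that $Mh_M^2\to\infty$. If $U\supset\Theta^\dagger$ is open and $\epsilon>0$, then*

$$
\lim_{M\to\infty}\lim_{N\to\infty}
\mathbb P\{\Pi_{N,M,h_M}(U)>1-\epsilon\}=1 .
\tag{2}
$$

*When $\Theta^\dagger$ is a single point, this is concentration at that point.*

The proof compares $F_M$ with its noiseless version $F=e^{-\ell(\theta)/2}$ and shows that $\|F_M-F\|_q\to0$. The same comparison works for sample averages, which gives a stronger conclusion. For a Borel set $A$ of positive prior mass, define its loss gap by

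$$
\Delta(A)=\operatorname*{ess\,inf}_{\theta\in A}\ell(\theta)-\min_{\theta\in\Theta}\ell(\theta),
$$

with the essential infimum taken under $\pi$.

**Proposition 2 (Joint limit and exact exponent).** *Under the hypotheses of Theorem 1, every Borel set $A\subset\Theta$ with $\pi(A)>0$ satisfies*

$$
-2h_M^2\log\Pi_{N,M,h_M}(A)\longrightarrow\Delta(A)
\quad\text{in probability as }\min(N,M)\to\infty,
\tag{3}
$$

*where $\log0=-\infty$. In the same limit, $\Pi_{N,M,h_M}(U)\to1$ in probability for every open $U\supset\Theta^\dagger$.*

Thus no relation between $N$ and $M$ is needed. The relation between $M$ and the temperature is needed.

**Proposition 3 (Sharpness of the temperature condition).** *Suppose $h_M\downarrow0$ and $Mh_M^2\not\to\infty$. There are a model with $K=1$ and $\min\ell>0$, satisfying all other hypotheses of Theorem 1, and an open set $U\supset\Theta^\dagger$ such that*

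$$
\lim_{N\to\infty}\mathbb P\{\Pi_{N,M,h_M}(U)>9/10\}=0
\quad\text{for infinitely many }M.
$$

## 5 Discussion

The proof is shorter because it removes the noise before examining the geometry of the loss. The noise estimate, inequality (5) below, involves neither $U$, the minimizers, nor the value of the minimum, so nothing has to be tuned to a loss gap. Table 1 shows what becomes of each part of the original argument.

**Table 1: The two proofs after their common use of the law of large numbers.**

| Task | [VSPP, Appendix A.1] | Appendix A.1 below |
|---|---|---|
| Transfer the summary error | Expand the quadratic loss, bound $\sup\lVert d\rVert_\Lambda$, and tune a tolerance to the gap | $e^{-x^2/2}$ is 1-Lipschitz |
| Control the noisy weights | Derive upper and lower bounds on different regions, using four loss levels | One norm bound, (5) |
| Normalize | Bound a quotient by two terms and compare their exponents | Take a ratio of two convergent norms |

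Both proofs treat the reference relation and target as fixed. Proposition 2 determines the leading exponent, but it gives no prefactor or coverage guarantee. Proposition 3 concerns the whole class allowed by Assumptions A and B, and particular models may tolerate faster cooling.

## References

[VSPP] Manuscript introducing Vector Summary Pseudo Posteriors. Section 4 and Appendix A.1. The copy consulted does not show its title or authors.

Berk, R. H. (1966). Limiting behavior of posterior distributions when the model is incorrect. *Annals of Mathematical Statistics*, 37(1), 51–58.

Bunke, O. and Milhaud, X. (1998). Asymptotic behavior of Bayes estimates under possibly incorrect models. *Annals of Statistics*, 26(2), 617–644.

Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd edition. Springer.

Farahi, A., Rose, J., and Torrey, P. (2026). Simulation-based inference via regression projection and batched discrepancies. arXiv:2602.03613.

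Farahi, A., Zhou, C., and Vashistha, R. (2026). OASIS: Observation-aware simulation-based inference via distributional matching. arXiv:2606.22572.

Frazier, D. T., Knoblauch, J., Jewson, J., and Drovandi, C. (2024). Exact sampling of Gibbs measures with estimated losses. arXiv:2404.15649.

Frazier, D. T., Robert, C. P., and Rousseau, J. (2020). Model misspecification in approximate Bayesian computation: consequences and diagnostics. *Journal of the Royal Statistical Society, Series B*, 82(2), 421–444. arXiv:1708.01974.

Hwang, C.-R. (1980). Laplace's method revisited: weak convergence of probability measures. *Annals of Probability*, 8(6), 1177–1182.

Miller, J. W. (2021). Asymptotic normality, concentration, and coverage of generalized posteriors. *Journal of Machine Learning Research*, 22. arXiv:1907.09611.

Schwartz, L. (1965). On Bayes procedures. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, 4, 10–26.

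## Appendix

## A Proofs of the results in Section 4

Throughout, $F_M=e^{-\ell_M(\theta)/2}$, $F=e^{-\ell(\theta)/2}$, and $q=h_M^{-2}$. Since $q\to\infty$, we may assume $q\ge1$. Complements are taken in $\Theta$.

### A.1 Proof of Theorem 1

*Proof.* For fixed $M$, the parameter–batch pairs are i.i.d., and the weight $F_M^q$ lies in $(0,1]$. The strong law of large numbers, applied to both sums in (1), gives

$$
\lim_{N\to\infty}\Pi_{N,M,h_M}(U^c)
=\left(\frac{\|F_M\mathbf 1_{U^c}\|_q}{\|F_M\|_q}\right)^{q}
\quad\text{almost surely.}
\tag{4}
$$

The function $x\mapsto e^{-x^2/2}$ is 1-Lipschitz with values in $(0,1]$, so $|F_M-F|\le\min\{1,\|\hat s_M(\theta)-\bar s(\theta)\|_\Lambda\}$. For $0<u\le u_0$, this is at most $u$ plus the indicator of the event in Assumption B. By Minkowski's inequality,

$$
\|F_M-F\|_q\le u+C^{h_M^2}e^{-cu^2Mh_M^2}.
\tag{5}
$$

Letting $M\to\infty$ and then $u\downarrow0$ shows that $\|F_M-F\|_q\to0$.

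Any fixed bounded $Z\ge0$ satisfies $\|Z\|_q\to\|Z\|_\infty$, because $b\,\mathbb P(Z>b)^{1/q}\le\|Z\|_q\le\|Z\|_\infty$ for every $b>0$. Apply this to $F\mathbf 1_{U^c}$ and to $F$. The triangle inequality then yields

$$
\frac{\|F_M\mathbf 1_{U^c}\|_q}{\|F_M\|_q}
\longrightarrow
\frac{\|F\mathbf 1_{U^c}\|_\infty}{\|F\|_\infty}<1 .
\tag{6}
$$

For the strict inequality, note that $F$ is a continuous function of $\theta$ whose set of maximizers is $\Theta^\dagger$. Every neighborhood of that set has positive prior mass, so $\|F\|_\infty=\max_\Theta F$, whereas the compact set $U^c$ contains no maximizer.

By (6) and $q\to\infty$, the right side of (4) is less than $\epsilon$ for all large $M$. For each such $M$, the inner limit in (2) equals $1$. $\square$

### A.2 Proof of Proposition 2

*Proof.* For a function $Z$ of a parameter–batch pair, let $Z_j$ be its value on the $j$th pair, and put $\|Z\|_{q,N}=(N^{-1}\sum_{j=1}^N|Z_j|^q)^{1/q}$. Then (1) reads

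$$
\Pi_{N,M,h_M}(A)^{1/q}
=\frac{\|F_M\mathbf 1_A\|_{q,N}}{\|F_M\|_{q,N}} .
\tag{7}
$$

Concavity of $x\mapsto x^{1/q}$ and (5) give

$$
\sup_{N\ge1}\mathbb E\|F_M-F\|_{q,N}\le\|F_M-F\|_q\longrightarrow0 .
\tag{8}
$$

Now let $Z$ be $F\mathbf 1_A$ or $F$, and fix $0<b<\|Z\|_\infty$. Put $p=\mathbb P(Z>b)>0$, and let $\hat p_N$ be the fraction of indices $j\le N$ with $Z_j>b$. Almost surely,

$$
b\,\hat p_N^{1/q}\le\|Z\|_{q,N}\le\|Z\|_\infty .
$$

The law of $\hat p_N$ does not depend on $M$, and $\mathbb P(\hat p_N\ge p/2)\to1$ as $N\to\infty$. Also $(p/2)^{1/q}\to1$ as $M\to\infty$. Since $b$ is arbitrary, $\|Z\|_{q,N}\to\|Z\|_\infty$ in probability as $\min(N,M)\to\infty$.

By (8), Markov's inequality, and the triangle inequality, the ratio in (7) therefore converges in probability to

$$
\frac{\|F\mathbf 1_A\|_\infty}{\|F\|_\infty}=e^{-\Delta(A)/2}.
$$

Taking logarithms proves (3).

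Finally, let $U\supset\Theta^\dagger$ be open. If $\pi(U^c)=0$, then $\Pi_{N,M,h_M}(U^c)=0$ almost surely. Otherwise $\Delta(U^c)>0$ by compactness, and (3) gives $\Pi_{N,M,h_M}(U^c)\to0$ in probability. $\square$

### A.3 Proof of Proposition 3

*Proof.* Choose $B>0$ such that $\kappa_M:=Mh_M^2\le B$ for infinitely many $M$. Take the uniform prior on $\Theta=[1,2]$, and set

$$
g(r)=r,\qquad t=0,\qquad \Lambda=1,\qquad R(\theta)\sim\mathcal N(\theta,B\theta^4).
$$

Then $\ell(\theta)=\theta^2$, $\Theta^\dagger=\{1\}$, and Assumption A holds. The batch mean is Gaussian with variance at most $16B/M$, so Assumption B holds with $C=2$ and $c=1/(32B)$.

Fix $M$ with $\kappa_M\le B$. Completing the square shows that the expected weight at $\theta$ is

$$
a(\theta)=\left(\frac{\kappa_M}{\kappa_M+B\theta^4}\right)^{1/2}
\exp\left\{-\frac M2\cdot\frac{\theta^2}{\kappa_M+B\theta^4}\right\}.
$$

The first factor varies by a ratio of at most $4$ over $[1,2]$. The second is nondecreasing there, since

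$$
\frac{d}{d\theta}\frac{\theta^2}{\kappa_M+B\theta^4}
=\frac{2\theta(\kappa_M-B\theta^4)}{(\kappa_M+B\theta^4)^2}\le0 .
$$

Let $U=[1,3/2)$, which is open in $\Theta$. For $\theta\in U$ we have $a(\theta+1/2)\ge a(\theta)/4$, and hence $\int_{U^c}a\ge\frac14\int_Ua$. The strong law now gives

$$
\lim_{N\to\infty}\Pi_{N,M,h_M}(U)
=\frac{\int_Ua}{\int_\Theta a}\le\frac45<\frac9{10}
\quad\text{almost surely,}
$$

which proves the claim. $\square$
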